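# Near-Optimal Two-Copy Tomography of Clifford-Encoded Block-Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Clifford-encoded block-product (CEBP) state is a product of arbitrary mixed states on blocks of at most $d$ qubits, hidden by an unknown $n$-qubit Clifford unitary. Liao and Zhuang showed that, for fixed $d$, Bell sampling and single-copy measurements learn such a state to trace-norm error $\varepsilon$ from $\widetilde O(n^{19}/\varepsilon^8+n^{d+5}/\varepsilon^2)$ copies. We determine the copy complexity up to one logarithmic factor, both for these measurements and for general two-copy measurements. An adaptive two-copy protocol, which filters the copies before measuring them in the Bell basis, uses $2^{O(d)}n^3\varepsilon^{-4}\log n$ copies. Every two-copy protocol needs $\Omega(n^3/\varepsilon^4)$ copies unless $\varepsilon$ is exponentially small. Without the filter, the complexity is $\widetilde\Theta(n^3/\varepsilon^4)$ for $d=1$ and $\widetilde\Theta(n^5/\varepsilon^4)$ for every fixed $d\ge2$. No purity or gap assumption is needed.

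## I. Introduction

The number of copies needed to reconstruct an arbitrary quantum state grows exponentially with the number of qubits [1]. Polynomial bounds are known for structured families, including matrix product states [2], stabilizer states [3], and states prepared with few non-Clifford gates [4]. Each of these families limits either entanglement or magic.

Liao and Zhuang [5] introduced CEBP states, in which entanglement, magic and entropy can all be extensive. They gave a learner that measures at most two copies at a time. It uses $\widetilde O(n^9/\varepsilon^8)$ copies for $d=1$ and $\widetilde O[2^{O(d\log d)}(n^{19}/\varepsilon^8+n^{d+5}/\varepsilon^2)]$ copies for $d\ge2$. For pure CEBP states, Haug [6] and Aguilar, Jerbi, Eisert and Bittel [7] obtained polynomial-time learners. They assume that every Pauli expectation either equals $\pm1$ or is bounded away from these values, and their methods rely on purity.

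General-purpose methods also apply if many copies can be measured jointly. For fixed $d$ the class has a net of size $\exp[\widetilde O(n^2)]$. Hypothesis selection and shadow tomography [8,9] therefore give polynomial copy counts, some of them smaller than ours, by operating coherently on a growing number of copies. We keep the two-copy setting of Ref. [5] and ask: *how many copies does CEBP tomography require when only two can be measured at once, and is Bell sampling the best way to use them?*

The table gives the answers. Logarithms and factors depending only on $d$ are omitted.

| Measurements | Block size | Ref. [5] | Upper and lower bound here |
|---|---|---|---|
| Bell and single-copy | $d=1$ | $n^9/\varepsilon^8$ | $n^3/\varepsilon^4$ |
| Bell and single-copy | $d\ge2$ | $n^{19}/\varepsilon^8+n^{d+5}/\varepsilon^2$ | $n^5/\varepsilon^4$ |
| General two-copy | $d\ge1$ | as above | $n^3/\varepsilon^4$ |

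Our upper bounds depend on the block size only through a factor $2^{O(d)}$. They remain polynomial for $d=O(\log n)$, whereas the bound of Ref. [5] is polynomial only for constant $d$.

We retain the outline of Ref. [5]: peel off near-stabilizers, rank Pauli operators by a factorizing score, group them, and estimate the groups. Greedy ranking also appears in independent component analysis over finite fields [10]. We add a filtered Bell measurement that detects correlations conditioned on rare events, and a single-copy test that turns a high-scoring operator into one lying exactly in a single block. The filter is related to the eigenbasis-weighted swap observable used for state certification in Ref. [11]. Our lower bounds build on Chen, Gong and Ye's separation of a likelihood ratio into linear and higher-order terms [12].

Section II states the problem, Sec. III gives the protocol and upper bounds, Sec. IV gives the lower bounds, and Sec. V discusses what remains open. All proofs are in the Supplemental Material.

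## II. State Class and Learning Problem

A CEBP state with block size at most $d$ has the form
$$
\rho=U_{\rm c}\Big(\bigotimes_a\rho_a\Big)U_{\rm c}^\dagger, \tag{1}
$$
where $U_{\rm c}$ is an $n$-qubit Clifford unitary and each $\rho_a$ is an arbitrary state of at most $d$ qubits.

**Problem (CEBP tomography [5]).** The learner receives $n$, $d$, parameters $\varepsilon,\delta\in(0,1)$, and copies of an otherwise unknown state (1). It must output a description of $\widehat\rho$ such that $\|\widehat\rho-\rho\|_1\le\varepsilon$ with probability at least $1-\delta$.

A *$t$-copy protocol* performs a sequence of adaptively chosen measurements, each on at most $t$ fresh copies, and keeps only classical information between them. A *Bell protocol* is a two-copy protocol whose only two-copy measurement is the transversal Bell measurement. Its single-copy measurements are unrestricted. Applying the same Clifford to both copies merely relabels Bell outcomes, so the learner of Ref. [5] is a Bell protocol.

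**Theorem 1 (Informal).** For fixed $d$ and inverse-polynomial or small constant $\varepsilon$, the two-copy complexity of CEBP tomography is $\widetilde\Theta(n^3/\varepsilon^4)$. Bell protocols attain this rate if $d=1$. If $d\ge2$, their complexity is $\widetilde\Theta(n^5/\varepsilon^4)$.

## III. Near-Optimal Learning Protocol

### A. Pauli scores and rare events

Label the Hermitian Pauli operators $W_v$ by $v\in V=\mathbb F_2^{2n}$, and write $\rho(v)=\operatorname{Tr}\rho W_v$. The hidden blocks give a symplectically orthogonal decomposition $V=\bigoplus_aV_a$. For $v=\sum_av_a$,
$$
|\rho(v)|=\prod_a|\rho(v_a)|. \tag{2}
$$
A label is *block-pure* if it lies in a single $V_a$. Bell sampling estimates all the numbers $\rho(v)^2$ simultaneously [3,13]. By Eq. (2), no label scores higher than its block components [5].

These scores are insensitive to rare events. Suppose that a block contains a flag qubit, which equals $1$ with probability $\eta$, and that an unknown Pauli is polarized only when the flag equals $1$. Bell sampling sees a signal $\eta^2$ against noise of order one, and needs about $n/\eta^4$ pairs to identify the Pauli. Reading both flags first reduces this to about $n/\eta^2$. Events of probability $\eta\sim\varepsilon/n$ cannot be neglected, because there may be order $n$ of them. This is the origin of the gap between $n^5$ and $n^3$.

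### B. Filtered Bell sampling

The learner maintains *clusters*: independent, mutually commuting subspaces $C\subseteq V$, each inside one hidden block. It estimates the state on each cluster and computes the spectral projections $\Pi_{C,k}$ of the estimate.

Given two copies, it applies to every cluster the instrument with Kraus operators
$$
R_{kk}=\Pi_{C,k}\otimes\Pi_{C,k},\qquad
R_{kl}=\Pi_{C,k}\otimes\Pi_{C,l}+\zeta_C\,\Pi_{C,l}\otimes\Pi_{C,k}\quad(k<l). \tag{3}
$$
The $\zeta_C$ are independent uniform fourth roots of unity, drawn anew for each pair and recorded. The learner then performs the Bell measurement.

The instrument reveals the unordered pair of eigenspaces, which flags rare events, and preserves the coherence between the two orderings. Each filter acts inside one hidden block, so all filters can be applied together without breaking the product structure.

### C. Outline of the algorithm

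Let $K$ be a sufficiently large absolute constant.

**Algorithm 1. Two-copy tomography of CEBP states.**

1. Set $\gamma=\varepsilon^2/(K^dn)$ and peel off the near-stabilizers (Sec. S2). Project every later copy onto the resulting code space and decode it.
2. Start with no clusters, and repeat the following round $4d$ times.
   - (a) Estimate the cluster states and find sets of clusters that are demonstrably correlated (Sec. S3).
   - (b) Estimate conditional Pauli scores by filtered Bell sampling (Sec. S4).
   - (c) Extract new block-pure labels until every estimated score outside the known span is below $\gamma$ (Sec. S5).
   - (d) Make each new label a cluster. Merge correlated clusters and noncommuting clusters.
3. Estimate the final cluster states, take their product, and re-encode it.

A block can gain labels or merge clusters fewer than $4d$ times. It therefore has a round in which neither happens. We show that in this round the block is within squared Bures distance $2^{O(d)}\gamma$ of the product of its cluster states. Squared Bures distance is subadditive over blocks, which explains the choice of $\gamma$.

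### D. End-to-end guarantees

**Theorem 2 (Two-copy upper bound).** For all $n,d\ge1$ and $\varepsilon,\delta\in(0,1)$, Algorithm 1 solves CEBP tomography with
$$
2^{O(d)}\,\frac{n^3}{\varepsilon^4}\log\frac{2n}{\delta}
$$
copies. Its output is a CEBP state with block size at most $d$. With probability at least $1-\delta$, the output is within Bures distance $\varepsilon/2$ of $\rho$.

**Theorem 3 (Bell upper bound).** A Bell protocol whose single-copy measurements are measurements of commuting Paulis solves CEBP tomography with
$$
O\Big(\frac{n^3}{\varepsilon^4}\log\frac{2n}\delta\Big)\ \text{ copies if }d=1,\qquad
2^{O(d)}\frac{n^5}{\varepsilon^4}\log\frac{2n}\delta\ \text{ copies if }d\ge2 .
$$

## IV. Matching Lower Bounds

**Theorem 4.** Let $n$ be sufficiently large, $2^{-n/20}\le\varepsilon\le1/100$, and $\delta=1/3$.

(a) Every $t$-copy protocol for CEBP tomography uses $\Omega(n^3/(t\varepsilon^4))$ copies, already for $d=1$.

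(b) Every Bell protocol uses $\Omega(n^5/\varepsilon^4)$ copies, already for $d=2$.

For fixed $d$, Theorems 2 and 3 are thus optimal in this range up to a factor $O(\log n)$. Some lower limit on $\varepsilon$ is necessary, since full single-copy tomography costs $2^{O(n)}/\varepsilon^2$. Exponential dependence on $d$ is also necessary, since the problem contains tomography of an arbitrary $d$-qubit state [1].

## V. Discussion

Bell sampling is an essentially optimal two-copy measurement for single-qubit blocks. From $d=2$ onward it loses a factor $n^2$, which an adaptive filter on the recovered clusters removes.

We have not determined the remaining logarithm, the best base in $2^{O(d)}$, or the complexity when $t$ grows with $n$. As in Ref. [5], the classical processing searches over all Paulis and takes exponential time. A polynomial-time learner with CEBP output would solve learning parity with noise. Indeed, the noisy-parity distribution is a $d=1$ CEBP state with only one nonzero nonidentity Pauli expectation, and Eq. (2) lets one read that Pauli from an accurate CEBP description.

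---

# Supplemental Material

## S1. Notation and Preliminaries

We may assume $d\le n$. Put $\Lambda=\log(2n/\delta)$. In Secs. S2–S6, $0<\gamma\le1/(K^dn)$. The notation $x\lesssim y$ means $x\le2^{O(d)}y$. No implied constant depends on $K$, and $c$ denotes positive absolute constants.

In proofs we use $U_{\rm c}$ to identify the Hilbert space with the product of the hidden blocks. Then $\rho=\bigotimes_a\rho_a$ and $W_v=\pm\bigotimes_aW_{v_a}$. Block $a$ has dimension $D_a\le2^d$. The symplectic form is $[\cdot,\cdot]$, and $\perp$ refers to it. We use four standard facts.

**(F1)** If $[u,v]=1$, then $\omega(u)^2+\omega(v)^2\le1$ for every state $\omega$. Hence the labels with $\omega(v)^2>1/2$ span an isotropic subspace.

**(F2)** Let $F(\omega,\sigma)=\|\sqrt\omega\sqrt\sigma\|_1$. The Bures distance $B=\sqrt{2-2F}$ is a metric, contracts under channels, and satisfies $B^2\le\|\omega-\sigma\|_1\le2B$. Multiplicativity of $F$ makes $B^2$ subadditive over tensor products.

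**(F3)** If $\sigma=\sum_i\lambda_i\Pi_i>0$, where the $\Pi_i$ are orthogonal projections summing to $I$, then
$$
B^2(\omega,\sigma)\le\sum_{i,j}\frac{2\|\Pi_j(\omega-\sigma)\Pi_i\|_2^2}{\lambda_i+\lambda_j}.
$$
We recall the argument [14]. Write $\omega-\sigma=(L\sigma+\sigma L)/2$ with $L$ Hermitian. Take a measurement $\{M_k\}$ attaining the fidelity [15], with outcome probabilities $a_k$ and $b_k$. Cauchy–Schwarz gives $(a_k-b_k)^2\le b_k\operatorname{Tr}(M_kL\sigma L)$. Thus $B^2\le\sum_k(a_k-b_k)^2/b_k\le\operatorname{Tr}\sigma L^2$, which is the right-hand side.

**(F4)** Let $Z$ be complex, with $|Z|\le1$ and $\mathbb E|Z|^2\le b$. By Bernstein's inequality, the mean $\widehat Z$ of $N$ independent samples satisfies
$$
\Pr\big[|\widehat Z-\mathbb EZ|>x\big]\le4\exp\!\big(-cNx^2/(b+x)\big).
$$
So for $\ell\ge1$, $O(\ell/\eta^2)$ samples give error at most $\eta(\sqrt b+\eta)$, except with probability $e^{-\ell}$. For an indicator of mean $p$, this implies $|\sqrt{\widehat p}-\sqrt p|\le2\eta$.

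A *batch* consists of $\lesssim n\Lambda/\gamma^2$ fresh copies. By (F4), one batch controls $2^{O(n)}$ averages with $\eta=2^{-O(d)}\gamma$, with failure probability an arbitrarily small constant times $\delta/n$. The protocols involve $O(n)$ events with such a failure probability. We analyze each one conditionally on its predecessors and assume that all hold. The learner aborts if a step cannot be executed.

## S2. Peeling with a Guaranteed Gap

**Lemma S1.** Using $O(d)$ batches, Bell measurements and commuting Pauli measurements, the learner finds a stabilizer projector $Q$, with label space $S_{\rm peel}$, that has the following properties.

(a) The space $S_{\rm peel}$ is spanned by block-pure labels.

(b) We have $1-\operatorname{Tr}Q\rho\le n2^d\gamma$, and every other joint eigenspace of $S_{\rm peel}$ has probability at most $2^d\gamma$.

(c) The state $\rho'=Q\rho Q/\operatorname{Tr}Q\rho$ satisfies $|\rho'(v)|\le1-\gamma$ for all $v\notin S_{\rm peel}$.

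*Proof.* Estimate every $\rho(v)^2$ within $0.1$ by Bell sampling. Let $U$ be the span of the labels with estimate at least $0.7$. It is isotropic by (F1), and contains every $v$ with $\rho(v)^2\ge0.8$.

Start with $S_1=0$ and $Q_1=I$. At step $r=1,\dots,d$, let $\rho^{(r)}$ be $\rho$ conditioned on $Q_r$, and put
$$
f_r(v)=1-|\rho^{(r)}(v)|,\qquad\gamma_r=2^{d+1-r}\gamma .
$$
Measure the Paulis of $U$ on a batch and retain the outcomes accepted by $Q_r$. This estimates $\rho^{(r)}(v)$ within $\gamma/10$ for all $v\in U$. *Select* each $v\in U$ whose estimated $f_r(v)$ is at most $\gamma_r$. Let $S_{r+1}$ be the span of $S_r$ and the selected labels. Choose selected labels forming a basis of $S_{r+1}/S_r$. Impose them as new stabilizer generators, with the signs of their estimates, to obtain $Q_{r+1}$.

Each new generator is violated in $\rho^{(r)}$ with probability $f_r/2\le\gamma_r\le2^d\gamma$. There are at most $n$ generators in total. Any rejected syndrome passes all steps before some step $r$ and violates a particular generator of step $r$. This proves (b), and its analogue for every $Q_r$.

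Since $F(\rho,\rho^{(r)})=\sqrt{\operatorname{Tr}Q_r\rho}$, taking $K$ large gives $\|\rho-\rho^{(r)}\|_1\le0.03$. Every $v$ with $f_r(v)\le\gamma_r$ therefore lies in $U$. It follows that, for all $v\in V$,
$$
f_r(v)\le0.9\gamma_r\ \Longrightarrow\ v\text{ is selected}\ \Longrightarrow\ f_r(v)\le1.1\gamma_r .
$$

We prove (a) by induction. If $S_r$ is spanned by block-pure labels, then $Q_r$ and $\rho^{(r)}$ are block products, so $1-f_r(v)=\prod_a(1-f_r(v_a))$. A selected $v$ cannot have two components with $f_r>0.9\gamma_r$. Thus all but at most one of its components are selected. The remaining one is the difference between $v$ and the others, so all components lie in $S_{r+1}$.

For (c), call block $a$ *settled* at step $r$ if $S_{r+1}\cap V_a=S_r\cap V_a$. Then $f_r>0.9\gamma_r$ on $V_a\setminus S_r$, and the step does not change the state of that block. Since $0.9\gamma_r>1.1\gamma_{r+1}$, every label selected at the next step has its $a$-component in $S_r$. The block therefore stays settled, and $|\rho'(v)|\le1-\gamma$ on $V_a\setminus S_{\rm peel}$.

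A block that never settles acquires $d$ independent stabilizers, so $\rho'(v)=0$ on $V_a\setminus S_{\rm peel}$. Equation (2) now gives (c). ∎

By (a), $S_{\rm peel}^\perp/S_{\rm peel}$ is the orthogonal sum of the spaces $(S_{\rm peel}^\perp\cap V_a)/(S_{\rm peel}\cap V_a)$. Hence $\rho'$, viewed as a state of the logical qubits, is CEBP with block size at most $d$. Moreover,
$$
B^2(\rho,\rho')\lesssim n\gamma. \tag{S1}
$$
Both copies of a pair pass $Q$ with probability above $1/2$. Measurements of $\rho'$ thus cost a constant factor more copies, except with probability exponentially small in the number of measurements.

From now on, $\rho$, $V$ and $V_a$ refer to this logical state unless stated otherwise. It satisfies
$$
|\rho(v)|\le1-\gamma\qquad(v\ne0). \tag{S2}
$$

## S3. Clusters and Grouping

A *cluster system* $\mathcal C$ is a family of linearly independent, pairwise orthogonal, nonzero subspaces of $V$, each contained in some $V_a$. Let $\mathcal C_a$ be the set of clusters in block $a$. Put $H=\sum_{C\in\mathcal C}C$ and $H_a=H\cap V_a$. Choosing one nonzero label per cluster gives an independent commuting set, so $|\mathcal C|\le n$ and $|\mathcal C_a|\le d$.

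For a subspace $C$, let $\mathcal A(C)$ be the algebra spanned by $\{W_v:v\in C\}$. Let $\mathcal E_C$ delete all Pauli coefficients outside $C$. This map is the average of the conjugations by $W_u$, $u\in C^\perp$. It is therefore a channel, and it commutes with left and right multiplication by $\mathcal A(C)$.

Let $\tau$ be the normalized trace. A *density* on $C$ is a positive $g_C\in\mathcal A(C)$ with $\tau(g_C)=1$. The true density is $\varrho_C=\sum_{v\in C}\rho(v)W_v$. The cluster algebras commute, and independence gives $\tau(\prod_CX_C)=\prod_C\tau(X_C)$ for $X_C\in\mathcal A(C)$. A family of densities thus defines states
$$
[g]_a=D_a^{-1}\prod_{C\in\mathcal C_a}g_C,\qquad [g]=\bigotimes_a[g]_a\ \propto\ \prod_{C\in\mathcal C}g_C .
$$
The learner can form $[g]$ without knowing the blocks. Symplectic Gram–Schmidt gives a Clifford placing the clusters on disjoint registers [5, Sec. S6]. The size of each register is the largest dimension of an isotropic subspace of its cluster, which is at most $d$. So $[g]$ has an explicit CEBP description.

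Call $T\subseteq\mathcal C$ *small* if $|T|\le d$ and $\sum_{C\in T}\dim C\le2d$. Every subset of $\mathcal C_a$ is small. Step 2(a) uses two batches.

*Moments.* On each copy, measure an independent uniformly random Pauli from every cluster. An assignment $x=(v_C)_{C\in T}$ on a small set occurs with probability at least $4^{-d}$. We obtain all the numbers
$$
\phi_1(x)=\operatorname{Tr}\Big(\rho\prod_{C\in T}W_{v_C}\Big)
$$
within $\gamma$. For each $C$, choose a density $g_C$ whose Pauli coefficients are within $\gamma$ of the estimates. One exists because $\varrho_C$ qualifies. Its coefficients are within $2\gamma$ of those of $\varrho_C$, so $\tau|g_C-\varrho_C|\lesssim\gamma$.

*Populations.* Let $\Pi_{C,k}\in\mathcal A(C)$ be the spectral projections of $g_C$. For a multi-index $i=(i_C)_{C\in T}$, put $\Pi_i=\prod_{C\in T}\Pi_{C,i_C}$ and $p_i=\operatorname{Tr}\rho\Pi_i$. There are at most $4^d$ multi-indices on a small set, and at most $D_a$ on $\mathcal C_a$. Measuring these projections on all clusters gives every $\phi_2(i)=\sqrt{p_i}$ on a small set within $\gamma$.

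Clip all estimates to $[-1,1]$. A small set $T$ with $|T|\ge2$ is *linked* if there are $\phi\in\{\phi_1,\phi_2\}$ and an assignment $x$ on $T$ such that
$$
|\widehat\phi(x)-\widehat\phi(x|_{T'})\,\widehat\phi(x|_{T\setminus T'})|>3\gamma
\quad\text{for every }\varnothing\ne T'\subsetneq T .
$$

**Lemma S2.** Every linked set lies in one block. If $\mathcal C_a$ has no linked subset, then for both functions and every assignment $x$ on $\mathcal C_a$,
$$
\Big|\phi(x)-\prod_{C\in\mathcal C_a}\phi(x_C)\Big|\le4d\gamma. \tag{S3}
$$
The case $\phi=\phi_1$ implies
$$
\|\mathcal E_{H_a}\rho_a-[g]_a\|_1\lesssim\gamma. \tag{S4}
$$

*Proof.* Both functions factor across hidden blocks. If $T$ meets block $a$ and another block, take $T'=T\cap\mathcal C_a$. The displayed discrepancy is then at most $3\gamma$, so $T$ is not linked.

Suppose that $\mathcal C_a$ has no linked subset. Induction on $|T|$, splitting at a set $T'$ with discrepancy at most $3\gamma$, gives $|\widehat\phi(x)-\prod_C\widehat\phi(x_C)|\le3(|T|-1)\gamma$ for nonempty $T\subseteq\mathcal C_a$. Passing to the true values adds at most $(|T|+1)\gamma$. This proves (S3).

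Up to sign, the products $\prod_{C\in\mathcal C_a}W_{v_C}$ run once through the Paulis of $H_a$. Their expectations in $\mathcal E_{H_a}\rho_a$ and $[g]_a$ differ by at most $6d\gamma$. All other Pauli expectations vanish in both states, which gives (S4). ∎

## S4. Filtered Bell Sampling

A *probe* $\pi=(T,i,j)$ consists of a small set $T$ and two multi-indices on it. Let $\Delta_C(X)=\sum_k\Pi_{C,k}X\Pi_{C,k}$. Let $\rho^T$ be the result of applying $\Delta_C$ to $\rho$ for every $C\notin T$. This state is still a product over the hidden blocks. Define
$$
m_\pi(v)=\operatorname{Tr}(\rho^T\Pi_iW_v\Pi_j),\qquad P_\pi=\sum_{(i',j')}p_{i'}p_{j'} ,
$$
where the sum is over ordered pairs with $\{i'_C,j'_C\}=\{i_C,j_C\}$ for all $C\in T$. The *weight* and *score* are
$$
w_\pi=p_i+p_j+\sqrt{P_\pi}+\gamma,\qquad s(\pi,v)=2^{-|T|}\,\frac{|m_\pi(v)|^2}{w_\pi}.
$$
Cauchy–Schwarz gives $|m_\pi(v)|^2\le p_ip_j$.

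The empty probe is allowed, with $\Pi_i=\Pi_j=I$. Writing $\bar\rho=\rho^\varnothing$, its score is $\bar\rho(v)^2/(3+\gamma)$.

**Lemma S3.** One batch of filtered Bell measurements gives estimates such that, for all $\pi$ and $v$,
$$
|\widehat s(\pi,v)-s(\pi,v)|\le\frac{s(\pi,v)+\gamma}{100}. \tag{S5}
$$

*Proof.* The Bell outcome determines the eigenvalue $\chi_v$ of every $W_v\otimes W_v$. Let $\mathbf 1_\pi$ indicate that the instrument (3) returns $\{i_C,j_C\}$ for every $C\in T$. Its mean is $P_\pi$. Set $\theta_C=\bar\zeta_C$, $1$ or $\zeta_C$ according as $i_C<j_C$, $i_C=j_C$ or $i_C>j_C$. Define
$$
Y=\mathbf 1_\pi\,\chi_v\prod_{C\in T}\theta_C .
$$

Average over the phases, using $\mathbb E\zeta_C=\mathbb E\zeta_C^2=0$. On a cluster outside $T$, the instrument summed over its outcomes becomes $\Delta_C\otimes\Delta_C$. On a cluster in $T$, the selected outcome weighted by $\theta_C$ becomes
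$$
X\mapsto(\Pi_{C,j_C}\otimes\Pi_{C,i_C})\,X\,(\Pi_{C,i_C}\otimes\Pi_{C,j_C}).
$$
The maps on different clusters commute. Therefore
$$
\mathbb EY=\operatorname{Tr}(W_v\Pi_j\rho^T\Pi_i)\,\operatorname{Tr}(W_v\Pi_i\rho^T\Pi_j)=|m_\pi(v)|^2,
\qquad\mathbb E|Y|^2=P_\pi .
$$

There are $2^{O(n)}$ pairs $(\pi,v)$. Apply (F4) with $\eta=c\gamma$. The real part of the sample mean of $Y$ estimates $|m_\pi(v)|^2$ within $c\gamma w_\pi$. The same data estimate every $\sqrt{P_\pi}$ within $2c\gamma$, including $p_i=\sqrt{P_{(T,i,i)}}$. Since $w_\pi\ge\gamma$, the weight is known with relative error at most $6c$. A small $c$ gives (S5). ∎

**Lemma S4.** Let $\pi_a$ be the restriction of $\pi=(T,i,j)$ to $T\cap\mathcal C_a$. Then
$$
\begin{aligned}
s(\pi,v)&=s(\pi,v_a)\,\bar\rho(v-v_a)^2&&\text{if }T\subseteq\mathcal C_a,\\
s(\pi,v)&\le\tfrac12\,s(\pi_a,v_a)&&\text{otherwise.}
\end{aligned}
$$

*Proof.* Let $\pi'=(T\setminus\mathcal C_a,i',j')$ be the complementary restriction. The product structure gives $|m_\pi(v)|=|m_{\pi_a}(v_a)|\,|m_{\pi'}(v-v_a)|$. If $\pi'$ is empty, this is the first claim.

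In general, $|m_{\pi'}(v-v_a)|^2\le p_{i'}p_{j'}$. The quantities $p_i$, $p_j$ and $P_\pi$ factor in the same way, and $\sqrt{P_{\pi'}}\ge P_{\pi'}\ge p_{i'}p_{j'}$. Hence $w_\pi\ge p_{i'}p_{j'}w_{\pi_a}$, and $s(\pi,v)\le2^{-|T\setminus\mathcal C_a|}s(\pi_a,v_a)$. ∎

Dephasing also preserves the gap (S2), up to a factor $2^d$. On block $a$ it is a pinching by at most $2^d$ projections, so the pinching inequality gives $\rho_a\le2^d\bar\rho_a$. Pairing this with $I\pm W_v\ge0$ yields
$$
|\bar\rho(v)|\le1-2^{-d}\gamma\qquad(0\ne v\in V_a). \tag{S6}
$$

## S5. Exact Recovery of Block-Pure Labels

By Lemma S4, a label of nearly maximal score is block-pure up to near-stabilizers from other blocks. We remove these with single-copy measurements.

Let $S$ be the span of the labels $x$ with $(3+\gamma)\widehat s(\varnothing,x)\ge0.7$. By (S5) and (F1), $S$ is isotropic and contains every $x$ with $\bar\rho(x)^2\ge0.8$.

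**Extraction (step 2(c)).** Set $G=H$. While some pair $(\pi,v)$ with $v\notin G$ has $\widehat s(\pi,v)\ge\gamma$, do the following.

1. Choose such a pair with the largest estimated score. Write $\pi=(T,i,j)$ and $A=v+(S\cap v^\perp)$.
2. Take $M$ fresh copies, where $M$ is a large constant times $2^d(d+\Lambda)/\gamma^2$. On each, apply $\Delta_C$ for all $C\notin T$, and then filter it as follows.
   - If $i=j$, measure $\Pi_i$ and set $\zeta=1$.
   - If $i\ne j$, measure $\Pi_i+\Pi_j$ and apply a uniformly random fourth root of unity $\zeta$ as a phase on the range of $\Pi_j$.
3. On each copy, measure the commuting Paulis of $\langle v\rangle+(S\cap v^\perp)$, with outcomes $\chi_u$. Set $Z_u=\bar\zeta\chi_u$ if the projection accepted, and $Z_u=0$ otherwise.
4. Choose $u\in A\setminus G$ maximizing $|\widehat Z_u|$, and replace $G$ by $G+\langle u\rangle$.

**Lemma S5.** Each iteration returns a block-pure label, except with probability an arbitrarily small constant times $\delta/n$. At termination,
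$$
s(\pi,v)\le2\gamma\qquad\text{for all }\pi\text{ and all }v\notin G. \tag{S7}
$$

*Proof.* The stopping rule and (S5) give (S7). Now fix an iteration and write $w=w_\pi$. Averaging over $\zeta$ gives
$$
\mathbb EZ_u=m_\pi(u),\qquad\mathbb E|Z_u|^2\le p_i+p_j\le w .
$$

*The chosen label has nearly maximal score.* Let $s^*$ be the largest true score of a label outside $G$, over all probes. By (S5), $s(\pi,v)\ge0.98\gamma$ and $s^*\le1.05\,s(\pi,v)$.

By (F4), all the means $\widehat Z_y$, $y\in A$, have error at most $\sqrt{\gamma w}/100$, except with probability $4\cdot2^ne^{-cM\gamma}$. This is small enough because $1/\gamma\ge n$. Since $|m_\pi(v)|^2\ge0.98\gamma w$, the chosen $u$ satisfies $|m_\pi(u)|\ge0.979\,|m_\pi(v)|$. Consequently
$$
s^*\le1.1\,s(\pi,u),\qquad s(\pi,u)\ge0.9\gamma .
$$

*One of its components is also a candidate.* Choose $a$ with $u_a\notin G$, and put $x=u-u_a$. Lemma S4 forces $T\subseteq\mathcal C_a$ and $\bar\rho(x)^2\ge1/1.1$. Thus $x\in S$. We have $[x,u]=0$ because $x_a=0$, and $[x,u-v]=0$ because $S$ is isotropic. Hence $x\in S\cap v^\perp$ and $u_a\in A\setminus G$. Also $|m_\pi(u_a)|^2\ge0.9\gamma w$.

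*The component wins the comparison.* Consider any pair $(y,x)$ for which there is a block $a$ with
$$
T\subseteq\mathcal C_a,\quad y\in A\cap V_a,\quad |m_\pi(y)|^2\ge0.9\gamma w,\quad 0\ne x\in S\cap v^\perp,\quad x_a=0 .
$$
We show that $|\widehat Z_y|>|\widehat Z_{y+x}|$ for all these pairs simultaneously. By the preceding paragraph and the choice of $u$, this forces $u=u_a$.

We have $Z_{y+x}=\pm Z_y\chi_x$ with a fixed sign. The filter and $W_y$ act on block $a$, while $W_x$ acts on the other blocks. So $\chi_x$ is independent of $Z_y$ and has mean $\bar\rho(x)$. Let $\xi$ indicate that $\chi_x$ takes its less likely value (either one in a tie), and let $f=\mathbb E\xi\le1/2$. If $x$ has $k$ nonzero components, (S6) and $k\gamma\le1$ give
$$
f\ge\tfrac12\big[1-(1-2^{-d}\gamma)^k\big]\ge k2^{-d}\gamma/4 .
$$

Put $m=m_\pi(y)$, so $|m|\le w$. The variables $(1-\xi)Z_y$ and $\xi Z_y$ have means $(1-f)m$ and $fm$, and second moments at most $(1-f)w$ and $fw$. By (F4), their sample means $z_0$ and $z_1$ both have relative error at most $1/2$, except with probability
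$$
8e^{-cMf|m|^2/w}\le8e^{-c'Mk2^{-d}\gamma^2}.
$$
In that case $z_0$ and $z_1$ are nonzero and make angles of at most $30^\circ$ with $m$. Therefore
$$
|\widehat Z_y|=|z_0+z_1|>|z_0-z_1|=|\widehat Z_{y+x}| .
$$
There are at most $(n4^d)^{k+1}$ pairs with a given $k$. With our choice of $M$, the union bound summed over $k\ge1$ has the required size. ∎

## S6. End-to-End Tomography

### S6.1 Two-copy protocols

In step 2(d), form a graph whose vertices are the old clusters and the lines spanned by the extracted labels. Join all members of each linked set, and join any two subspaces that are not orthogonal. The sums over connected components are the new clusters. They are independent and pairwise orthogonal, and each lies in one block by Lemmas S2 and S5.

Call block $a$ *idle* in a round if $\mathcal C_a$ has no linked subset and no label of $V_a$ is extracted. The integer $2\dim H_a-|\mathcal C_a|$ starts at zero, never decreases, and is at most $4d-1$. It increases in every round in which the block is not idle. Each block is therefore idle in at least one of the $4d$ rounds.

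**Lemma S6.** If block $a$ is idle in a round with densities $g$, then $B^2(\rho_a,[g]_a)\lesssim\gamma$.

*Proof.* Put $\mathcal E=\mathcal E_{H_a}$. Write $\sigma=[g]_a=\sum_i\lambda_i\Pi_i$, where $i$ runs over multi-indices on $\mathcal C_a$. By (S4),
$$
p_i=\operatorname{Tr}(\Pi_i\mathcal E\rho_a)\lesssim\lambda_i+\gamma .
$$

Consider a probe $\pi=(\mathcal C_a,i,j)$. The product $\prod_C\sqrt{p_{i'_C}p_{j'_C}}$ is the same for every pair $(i',j')$ in the sum defining $P_\pi$. Equation (S3) for $\phi_2$ thus gives $\sqrt{p_{i'}p_{j'}}\le\sqrt{p_ip_j}+16d\gamma$. There are at most $2^d$ such pairs, so $w_\pi\lesssim\lambda_i+\lambda_j+\gamma$.

The space $G$ is spanned by block-pure labels and the block is idle, so $G\cap V_a=H_a$. The state $\rho^{\mathcal C_a}$ agrees with $\rho$ on block $a$. By (S7),
$$
|\operatorname{Tr}(\Pi_j\rho_a\Pi_iW_v)|^2\lesssim\gamma(\lambda_i+\lambda_j+\gamma)\qquad(v\in V_a\setminus H_a).
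$$
These traces are the only possibly nonzero Pauli coefficients of
$$
\Pi_j(\rho_a-\mathcal E\rho_a)\Pi_i=(\mathrm{id}-\mathcal E)(\Pi_j\rho_a\Pi_i).
$$

Set $\sigma'=(1-\gamma)\sigma+\gamma I/D_a=\sum_i\lambda_i'\Pi_i$. Then $\lambda_i+\gamma\lesssim\lambda_i'$, and $\|\mathcal E\rho_a-\sigma'\|_2\lesssim\gamma$ by (S4). Parseval's identity and the triangle inequality give
$$
\|\Pi_j(\rho_a-\sigma')\Pi_i\|_2^2\lesssim\gamma(\lambda_i'+\lambda_j').
$$
By (F3), $B^2(\rho_a,\sigma')\lesssim\gamma$. Finally, $B^2(\sigma',\sigma)\le2\gamma$ by (F2). ∎

The clusters of a block may change after its idle round. The next lemma shows that this does no harm. Let $g^*$ be the final densities, obtained from one more batch of moments.

**Lemma S7.** Let $\omega$ be a state of block $a$ with $\mathcal E_C\omega=\mathcal E_C\rho_a$ for every final cluster $C$ of that block. If $B^2(\omega,[g]_a)\lesssim\gamma$ for the densities $g$ of some round, then $B^2(\omega,[g^*]_a)\lesssim\gamma$.

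*Proof.* Every earlier cluster is contained in a final one. Hence $[g]_a=[h]_a$, where $h_C$ is the product of the earlier densities inside the final cluster $C$. The channel $\mathcal E_C$ maps $[h]_a$ to $h_C/D_a$ and $\omega$ to $\varrho_C/D_a$. By (F2),
$$
B(h_C/D_a,\,g^*_C/D_a)\le B([g]_a,\omega)+B(\varrho_C/D_a,\,g_C^*/D_a)\lesssim\sqrt\gamma .
$$
The cluster algebras commute and $\tau$ factors over them, so
$$
F([h]_a,[g^*]_a)=\prod_C\tau\big|\sqrt{h_C}\sqrt{g_C^*}\big|=\prod_CF(h_C/D_a,\,g_C^*/D_a).
$$
There are at most $d$ factors, so $B^2([h]_a,[g^*]_a)\lesssim\gamma$. The triangle inequality completes the proof. ∎

*Proof of Theorem 2.* Lemmas S6 and S7, with $\omega=\rho_a$, give $B^2(\rho_a,[g^*]_a)\lesssim\gamma$ for every block. By subadditivity and (S1), the re-encoded output has squared Bures distance $\lesssim n\gamma=\varepsilon^2/K^d$ from the original state. For large $K$ this is at most $\varepsilon^2/4$, and (F2) bounds the trace-norm error by $\varepsilon$.

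The protocol uses $O(d)$ batches. Each extraction iteration raises the dimension of the recovered span, so there are at most $2n$ iterations in the whole run. Each costs $M\lesssim\Lambda/\gamma^2$ copies. The total is $\lesssim n\Lambda/\gamma^2$, which is $2^{O(d)}n^3\Lambda/\varepsilon^4$. A union bound over the $O(n)$ events bounds the failure probability by $\delta$. ∎

### S6.2 Bell protocols

*Proof of Theorem 3.* Peel as in Lemma S1, and then run extraction once with the empty cluster system. Only the empty probe occurs, so extraction measures only commuting Paulis.

A Bell protocol cannot project onto $Q$ before its Bell measurement, so we need another way to obtain (S5). Let $Q_z$ be the joint eigenprojections of $S_{\rm peel}$, with $Q_0=Q$. Let $q_z$ be their probabilities in the original state. For $v\in S_{\rm peel}^\perp$, consider
$$
\sum_zQ_zW_v\otimes Q_zW_v .
$$
This is $W_v\otimes W_v$ times the projection onto the space where $W_s\otimes W_s=1$ for all $s\in S_{\rm peel}$. It is therefore diagonal in the Bell basis. Its mean on two original copies is $q_0^2\rho'(v)^2+e_v$, and Lemma S1(b) gives
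$$
1-q_0\le n2^d\gamma,\qquad0\le e_v\le\sum_{z\ne0}q_z^2\le n4^d\gamma^2 .
$$
For large $K$, one batch of unfiltered Bell samples therefore gives (S5).

Form clusters from the extracted labels as before, and keep their span $H$ fixed from then on. Run $d$ rounds of merging, using only $\phi_1$ to define links. Output the re-encoded product of the final densities. The total cost is again $\lesssim n\Lambda/\gamma^2$.

A block has at most $d$ clusters, so it has a round without a link. Equation (S4) and Lemma S7, with $\omega=\mathcal E_{H_a}\rho_a$, give
$$
B^2(\mathcal E_{H_a}\rho_a,[g^*]_a)\lesssim\gamma .
$$
By (S7), $\rho(v)^2\le8\gamma$ on $V_a\setminus H_a$. Hence $\|\rho_a-\mathcal E_{H_a}\rho_a\|_1\lesssim\sqrt\gamma$. Summing over blocks and adding the peeling error gives trace-norm error $\lesssim n\sqrt\gamma$. The choice $\gamma=\varepsilon^2/(K^dn^2)$ proves the bound for $d\ge2$.

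For $d=1$, let $b$ and $b'$ be the Bloch vectors of $\rho_a$ and $\mathcal E_{H_a}\rho_a$. Since $b'$ is an orthogonal projection of $b$, the qubit fidelity formula gives
$$
F^2=\tfrac12\Big(1+b\cdot b'+\sqrt{(1-|b|^2)(1-|b'|^2)}\Big)\ge1-\tfrac12|b-b'|^2 .
$$
Thus $B^2(\rho_a,\mathcal E_{H_a}\rho_a)=O(\gamma)$. The total squared Bures error is $O(n\gamma)$, and $\gamma=\varepsilon^2/(Kn)$ suffices. ∎

## S7. Proof of the Lower Bounds

We prove both parts of Theorem 4 together. In part (b), set $t=2$.

### S7.1 The ensemble

Take $k=\lfloor n/4\rfloor$ flag qubits and $n'=n-k$ data qubits. Let $\mathbf v=(v_1,\dots,v_k)$ be a uniformly random tuple of linearly independent, commuting labels on the data qubits. With independent flags $x_i\sim\mathrm{Bernoulli}(\eta)$, define
$$
\rho_{\mathbf v}=\mathbb E_x\Big[|x\rangle\langle x|\otimes2^{-n'}\prod_{i=1}^k(I+\mu x_iW_{v_i})\Big].
$$
The parameters for the two parts are
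$$
\text{(a)}\ \ \eta=1,\ \ \mu=100\varepsilon/\sqrt k;\qquad\qquad\text{(b)}\ \ \eta=10\varepsilon/k,\ \ \mu=1 .
$$
Some Clifford maps every $W_{v_i}$ to the Pauli $Z$ on data qubit $i$. So the states are CEBP, with $d=1$ in (a) and $d=2$ in (b).

**Lemma S8.** If $J=\{i:v_i\notin\{v_1',\dots,v_k'\}\}$ has size at least $k/2$, then $\|\rho_{\mathbf v}-\rho_{\mathbf v'}\|_1>2\varepsilon$.

*Proof.* (a) Discard the constant flags. Put $X=2^{n'}(\rho_{\mathbf v}-\rho_{\mathbf v'})$ and $O=\sum_{i\in J}W_{v_i}$. Write $\|\cdot\|_{p,\tau}$ for the Schatten norms defined by the normalized trace.

For $i\in J$ we have $\rho_{\mathbf v}(v_i)=\mu$ and $|\rho_{\mathbf v'}(v_i)|\le\mu^2$. Since $\mu\le1/2$, this gives $\tau(XO)\ge\mu|J|/2$. Since $k\mu^2\le1$,
$$
\|X\|_{2,\tau}\le2\sqrt{(1+\mu^2)^k-1}\le2\mu\sqrt{2k}.
$$
Also $\tau(O^4)\le3|J|^2$. Hölder's inequality gives $\tau(XO)^2\le\|X\|_{1,\tau}\|X\|_{2,\tau}\|O\|_{4,\tau}^2$. Hence
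$$
\|\rho_{\mathbf v}-\rho_{\mathbf v'}\|_1=\|X\|_{1,\tau}\ge\frac{\mu|J|}{8\sqrt{6k}}\ge\frac{\mu\sqrt k}{40}>2\varepsilon .
$$

(b) For $i\in J$, the sector in which only flag $i$ equals $1$ has weight $\eta(1-\eta)^{k-1}$. Pairing with $W_{v_i}$ shows that the two conditional states differ by at least $1$ in trace norm. The total distance is at least $(k\eta/2)(1-k\eta)>2\varepsilon$. ∎

Suppose that a protocol succeeds with a budget of $N$ copies. From its output, find the nearest $\rho_{\mathbf v'}$ and form the list $\mathcal L=\{v_1',\dots,v_k'\}$. By Lemma S8, $\sum_i\Pr[v_i\in\mathcal L]\ge k/3$. By averaging, we may fix an index $i$, all the other labels, and the internal randomness of the protocol so that
$$
\Pr[q\in\mathcal L]\ge1/3,\qquad q:=v_i. \tag{S8}
$$
Here $q$ is uniform on $\mathcal Q=U^\perp\setminus U$, where $U$ is the span of the other labels. We have $|\mathcal Q|\ge2^{2n'-k}$, and so $2^{n'}/|\mathcal Q|\le2^{-n/2}$.

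Let $\rho_0$ be the state obtained by omitting the $i$th factor, and put $A_q=|1\rangle\langle1|_i\otimes W_q$. This operator commutes with $\rho_0$, and the target state is $\rho_q=\rho_0(I+\mu A_q)$. Moreover, $\operatorname{Tr}\rho_0A_q=0$ and $\operatorname{Tr}\rho_0A_q^2=\eta$. We write $\mathbb E_0$ and $\Pr_0$ for the experiment run on $\rho_0$.

### S7.2 One measurement

Set $\beta=2\mu^4$ in case (a) and $\beta=\eta^4$ in case (b).

**Lemma S9.** Consider an allowed measurement on $r$ copies. Let $L_q$ be the likelihood ratio of its outcome under $\rho_q$ relative to $\rho_0$. There are numbers $\alpha_q\ge0$, depending on the measurement, such that
$$
\log\mathbb E_0L_q^2\le r^2\beta+\alpha_q,\qquad\frac1{|\mathcal Q|}\sum_q\alpha_q\le r^22^{1-n/2}.
$$

*Proof.* For a measurement element $M$, define the state
$$
\omega=\frac{\sqrt{\rho_0^{\otimes r}}\,M\sqrt{\rho_0^{\otimes r}}}{\operatorname{Tr}M\rho_0^{\otimes r}} .
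$$
Then $L_q=\operatorname{Tr}\omega(I+\mu A_q)^{\otimes r}$ and $\mathbb E_0\omega=\rho_0^{\otimes r}$. Expand
$$
(I+\mu A_q)^{\otimes r}=I+\mu\sum_{j=1}^rA_q^{(j)}+R_q,
$$
and put $\alpha_q=2\,\mathbb E_0\big(\mu\sum_j\operatorname{Tr}\omega A_q^{(j)}\big)^2$.

Parseval's identity on the data qubits gives $\sum_q(\operatorname{Tr}\omega A_q^{(j)})^2\le2^{n'}$. Cauchy–Schwarz then gives the stated bound on the average of $\alpha_q$. Since $\mathbb E_0L_q=1$ and $(\operatorname{Tr}\omega R_q)^2\le\operatorname{Tr}\omega R_q^2$,
$$
\mathbb E_0L_q^2-1\le\alpha_q+2\operatorname{Tr}\rho_0^{\otimes r}R_q^2
=\alpha_q+2\sum_{j\ge2}\binom rj(\eta\mu^2)^j .
$$
This proves the claim for $r=1$ in both cases, and in case (a) whenever $r\mu^2\le1$. If $r\mu^2>1$ in case (a), the same second-moment inequality gives $\mathbb E_0L_q^2\le(1+\mu^2)^r\le e^{r^2\mu^4}$.

It remains to treat the Bell measurement in case (b). Conjugate both copies by a Clifford mapping every $W_{v_j}$ to $Z$ on data qubit $j$. This only relabels the outcomes. The states $\rho_q$ and $\rho_0$ become diagonal block products that differ only on the $i$th flag–data pair.

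On that pair, the Bell measurement returns the XOR of two independent samples, together with independent uniform phase bits. Under $\rho_0$ the data XOR is uniform given the flags. Under $\rho_q$ the same holds unless both flags equal $1$, in which case it is $0$. So the only outcomes whose probabilities differ are those with flag XOR equal to $0$. With $b=(1-\eta)^2+\eta^2$, the two values of the data XOR then have probabilities $(b\pm\eta^2)/2$ instead of $b/2$. Hence $\mathbb E_0L_q^2-1=\eta^4/b\le2\eta^4$, and we may take $\alpha_q=0$. ∎

### S7.3 Adaptive protocols

Fix $q$. Halt the protocol just before the first measurement that would bring the running sum of the $\alpha_q$ above $1$. This decision depends only on earlier outcomes. Let $\mathcal R_q$ be the likelihood ratio of the possibly halted transcript.

Under $\rho_0$, the squared likelihood ratio divided by the product of the conditional second moments is a martingale. Along every transcript $\sum r^2\le tN$, so Lemma S9 gives
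$$
\mathbb E_0\mathcal R_q^2\le e^{1+tN\beta}.
$$
Let $E_q$ be the event that the protocol is halted, or finishes with $q\in\mathcal L$. Cauchy–Schwarz gives
$$
\Pr\nolimits_q[q\in\mathcal L]^2\le\Pr\nolimits_q[E_q]^2\le e^{1+tN\beta}\Pr\nolimits_0[E_q].
$$

Under $\rho_0$, the unhalted transcript does not depend on $q$. For each such transcript, the sum of the $\alpha_q$ has average at most $tN2^{1-n/2}$ over $q$. Markov's inequality, Jensen's inequality and (S8) now give
$$
\frac19\le e^{1+tN\beta}\Big(tN2^{1-n/2}+\frac k{|\mathcal Q|}\Big).
$$

In both cases $1/\beta\le n^4\varepsilon^{-4}\le n^42^{n/5}$. If $tN\beta\le n/10$, the right-hand side is at most $e^{1+n/10}(n^52^{-3n/10}+n2^{-n})$, which tends to zero. For large $n$ we must therefore have
$$
N>\frac n{10\,t\beta}.
$$
This is $\Omega(n^3/(t\varepsilon^4))$ in case (a) and $\Omega(n^5/\varepsilon^4)$ in case (b), which proves Theorem 4. ∎
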